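# Scattered Data Interpolation at Capacity

Claude

*Autonomous unpublished manuscript*

**Removing Discrete Noise and Byzantine Data in Polynomial Time**

**Abstract.** A polynomial of total degree $d$ in $k$ variables has $K=\binom{d+k}{k}$ coefficients, so it cannot be recovered from fewer than $K$ honest measurements. We show that in every fixed dimension slightly more suffice for a polynomial-time algorithm, however the other measurements are falsified. Take any $N$ sensor positions and randomize the last $\lceil\frac2k\log_2N\rceil$ bits of each coordinate. With high probability, for all rational data, our algorithm finds every polynomial that explains at least $K+\epsilon N$ measurements, even if each of these carries noise from a set of constant size. The number of such polynomials is bounded by a constant. In particular, $t$ Byzantine values can be corrected when $N\ge K+2t+\epsilon N$, while $N\ge K+2t$ is necessary. The algorithm groups the sensors by their positions modulo a prime, extracts derivatives of the unknown polynomial from each group, and recovers the coefficients digit by digit.

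## 1 Introduction

Suppose that sensors scattered over a region measure a quantity that is a polynomial function of position. The honest sensors report this quantity with some noise. The Byzantine sensors report values chosen by an adversary who sees everything. How many honest sensors are needed to compute the polynomial?

Daltrophe, Dolev and Lotker [8] proposed interpolation of this kind as a way to aggregate sensor data, and sought a multivariate form of the Welch-Berlekamp decoder [19] for random positions and discrete noise. The difficulty is that the positions cannot be designed. They do not form a grid, and no line contains enough of them for univariate decoding. We show that the information-theoretic limit can nevertheless be approached in polynomial time.

### Basic Definitions.

- *Degree* means total degree. We write $K=\binom{d+k}{k}$, and $R=K/N$ for the *rate* of a sample of $N$ points.
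- A *perturbed sample* is a sequence $x_i=u_i+\xi_i\in\mathbb Z^k$, $1\le i\le N$. Here the $u_i\in\mathbb Z^k$ are arbitrary and fixed, and the $\xi_i$ are independent and uniform in $\{0,\dots,M-1\}^k$ for some $M\ge N^{2/k}$.
- The letter $\pi$ denotes a prime. A rational number is *$\pi$-integral* if its denominator is prime to $\pi$. Such numbers can be reduced modulo any power of $\pi$.
- For a given order $s$, the *jet* of a polynomial $f$ at a point $a$ is $f(a+Z)$ with all terms of degree at least $s$ in $Z$ deleted. The *multiplicity* of $f$ at $a$ is the least degree of a term of $f(a+Z)$.

Scaling the coordinates preserves degrees, so perturbed samples describe real positions recorded with finite precision. Uniform random points in a cube are one example. An arbitrary configuration whose last $O(\log N)$ bits are random is another.

### Polynomial Fitting to Discrete Noise and Byzantine Data.

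If the noise lies in a known finite set $E$, a reported value $y_i$ leaves the list $Y_i=y_i-E$ of possible true values. We allow arbitrary lists.

**Definition 1.1 (Fitting Problem).** Fix integers $k,q\ge1$ and a number $\epsilon\in(0,1)$. The input is a degree $d$, points $x_1,\dots,x_N\in\mathbb Z^k$, and lists $Y_i\subset\mathbb Q$ with $|Y_i|\le q$. A *solution* is a real polynomial $p$ of degree at most $d$ such that
$$p(x_i)\in Y_i\quad\text{for at least } K+\epsilon N \text{ indices } i.$$
The task is to find all solutions.

The polynomial, the noise, the set of Byzantine sensors and their values may all be chosen after the positions are known. As in [8], the positions themselves are not falsified. No bound on the coefficients is assumed.

The first method to consider is the error locator. The planar decoder of [8] uses $t+\binom{d+t+2}{2}$ points for $t$ errors, so it corrects $O(\sqrt N)$ errors. It treats noise by trying all noise vectors, of which there are exponentially many. A $k$-variate locator does better, but a count of coefficients shows that it needs roughly $(N-t)^{1/k}\ge K^{1/k}+t^{1/k}$. At rate $1/2$ this allows less than 7% errors in the plane and less than 1% in space. The true limits are 25% for unique decoding and 50% for list decoding.

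The interpolation method of Sudan [18] and Guruswami and Sudan [11] also extends to $k$ variables. There the count of coefficients calls for an honest fraction of order $R^{1/(k+1)}$, rather than $R$. For $k=1$, Brakensiek, Chen, Putterman, Zhang and Zheng [6] recently reached the fraction $R+\epsilon$ over large prime fields, on every evaluation set (see also Jeronimo [14]). No such statement holds for every set when $k\ge2$: on a grid, a nonzero polynomial can vanish at a fraction of about $(k!R)^{1/k}$ of the points.

Other multivariate decoders rely on structured positions, such as product sets [5] or specially constructed sets [10]. For random positions, Brakensiek, Dhar and Gopi [7] showed that polynomial codes have small lists up to capacity. Their result is combinatorial and gives no efficient decoder.

Finally, there is the line of work on continuous noise that began with Arora and Khot [2] and continued in [13, 15, 3]. Its efficient algorithms assume that the outliers occur at random and form a minority. Even then the model requires order $d^k\log d$ points [3]. To our knowledge, no polynomial-time algorithm for scattered points in dimension $k\ge2$ was known to approach even the unique decoding limit.

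The contributions of this paper are the following.

- We solve the problem of Definition 1.1 on perturbed samples in deterministic polynomial time, and bound the number of solutions by a constant (Theorem 4.1). The threshold $K+\epsilon N$ is optimal up to the term $\epsilon N$.
- When $N\ge K+2t+\epsilon N$, we remove both $t$ Byzantine values and the discrete noise. The polynomial is recovered exactly, apart from an additive constant of the size of the noise (Corollary 4.5).

The main idea is to choose a prime $\pi$ for which $N/\pi^k$ is a large constant, and to group the points by their residues modulo $\pi$. On one group, and modulo $\pi^s$, every polynomial behaves like a polynomial of degree less than $s$. For constant $s$, exhaustive search in a group gives a short list of candidates for a jet of $p \bmod \pi$. These jets form a codeword of a multiplicity code, which can be decoded from such lists. The adversary can corrupt many whole groups for one prime, but cannot do so for several primes at once. The use of inner blocks and an outer code resembles the construction of Alon, Edmonds and Luby [1]. Here, however, nothing is encoded: both layers are already present in the values of the polynomial.

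Algorithm 1, in Section 2, recovers a polynomial modulo $\pi$ from candidate jets. Section 3 establishes the properties of the sample. Algorithm 2, in Section 4, applies Algorithm 1 repeatedly to recover the polynomial over $\mathbb Q$.

## 2 Discrete Noise Modulo a Prime

Throughout the paper, *constant* means depending only on $k,q,\epsilon$. We fix the constants
$$\gamma=\frac{\epsilon}{2k},\qquad \eta=\frac{\gamma}{12},\qquad \kappa=\frac{\epsilon\eta}{8},\qquad r=\Big\lfloor \frac{2q}{\kappa}\Big\rfloor+1,$$
$$\ell_0=(q/\kappa)^r,\qquad \ell=\big\lceil \ell_0^{\,1+q/\kappa}\big\rceil,\qquad m=\big\lceil \ell\,(4k/\gamma)^k\big\rceil .$$
This section concerns a prime $\pi$, an order $s$, and a bound $B$ on the size of a group. Put
$$g=\kappa B,\qquad D=\binom{s-1+k}{k},\qquad D^+=\binom{s-1+r^3+k}{k}.$$
Thus $D$ and $D^+$ count the monomials of degree less than $s$ and less than $s+r^3$. We assume that
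$$d\le(1-\gamma)s\pi,\qquad m\le\gamma s/4,\qquad D^+\le D+g/2. \tag{1}$$
Section 3 arranges (1) with $s$ and $B$ bounded by constants, and the $O(\cdot)$ notation below may depend on those bounds. It is essential that $\ell$ and $m$ do not depend on $s$ or $B$.

We need two counting lemmas. The first is the pruning argument of Kopparty, Ron-Zewi, Saraf and Wootters [16].

**Lemma 2.1 (Pruning).** *Let $H\neq0$ be a vector space of dimension at most $\nu$, let $\lambda_1,\dots,\lambda_n$ be linear maps on $H$, and let $Y_i$ be a set of at most $Q$ values of $\lambda_i$. Let $\alpha>0$. Call $f\in H$ exposed if, for every nonzero $w\in H$, at least $\alpha n$ indices satisfy $\lambda_if\in Y_i$ and $\lambda_iw\ne0$.*

*If $f$ is exposed, then for at least an $\alpha^\nu$ fraction of the $\nu$-tuples of indices, the corresponding maps have trivial common kernel and all send $f$ into their lists. Consequently at most $(Q/\alpha)^\nu$ elements are exposed.*

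*Proof.* Choose the indices at random, one at a time. Let $w$ be a nonzero element of the current common kernel, or any nonzero element if that kernel is trivial. With probability at least $\alpha$, the next index satisfies $\lambda_if\in Y_i$ and $\lambda_iw\neq0$. After $\nu$ such steps the kernel is trivial. A tuple with trivial kernel serves at most $Q^\nu$ elements $f$, which gives the last assertion. ∎

**Lemma 2.2 (Branching).** *Consider a rooted tree in which each node has at most $L\ge1$ children. Each node $v$ carries a set $A(v)$ contained in the set of its parent, and the set of the root has at most $Q$ elements. Let $\sigma\ge1$ be an integer and $\Gamma>0$. Suppose that $|A(u')\setminus A(u)|\ge\Gamma$ whenever $u,u'$ lie on some level $j+\sigma$ and their last common ancestor lies on level $j$. Then every level has at most $L^{\sigma(1+Q/\Gamma)}$ nodes.*

*Proof.* Fix a level $T$, and keep only its nodes and their ancestors. Consider a path from the root to level $T$, and suppose that its node $v$ on level $j\le T-\sigma$ has at least two children. Let $u$ be the node of the path on level $j+\sigma$, and let $u'$ be a node on that level in the subtree of another child of $v$. Both $A(u)$ and $A(u')$ lie in $A(v)$, so $|A(u)|\le|A(v)|-\Gamma$.

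For each residue of $j$ modulo $\sigma$, this happens at most $Q/\Gamma$ times along the path. Hence every path passes at most $\sigma Q/\Gamma+\sigma$ nodes with more than one child, and the bound follows. ∎

### One Group of Sensors.

A sequence $z_1,\dots,z_n\in\mathbb F_\pi^k$ is *admissible* if $n\le B$ and every nonzero polynomial of degree less than $s$ over $\mathbb F_\pi$ vanishes at $z_i$ for fewer than $D$ indices.

Given lists $Y_i$ of size at most $q$, a *local solution* is a polynomial $F$ of degree less than $s$ with $F(z_i)\in Y_i$ for at least $D+g$ indices. An admissible sequence is *generic* if every choice of lists in $\mathbb F_\pi$ has at most $\ell_0$ local solutions over $\mathbb F_\pi$.

**Theorem 2.3.** *Let $n\le B$. Suppose that the $nk$ coordinates of $z_1,\dots,z_n\in\mathbb F_\pi^k$ are independent, and that each takes any given value with probability at most $2/\pi$. Then the sequence is generic with probability $1-O(1/\pi)$.*

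Related list-size bounds appear in [7] and in the work of Levi, Mosheiff and Shagrithaya [17]. From the latter we take the idea of revealing the points one at a time while tracking subspaces over a field of rational functions.

*Proof.* Let $\mathbb F$ be the algebraic closure of $\mathbb F_\pi$. By the Schwartz-Zippel argument, a fixed nonzero polynomial over $\mathbb F$ of degree $\Delta$ in the coordinates vanishes with probability at most $2\Delta/\pi$. The theorem will follow from two claims.

**Claim 2.4 (Dimension).** *Let $V$ be an $\mathbb F$-vector space of dimension at most $r$. Let $\Lambda_1,\dots,\Lambda_n$ be fixed linear maps on $V$ such that*
$$\sum_i\dim\Lambda_iU\ \ge\ D^+\dim U\qquad\text{for every subspace } U\subseteq V. \tag{2}$$
*With probability $1-O(1/\pi)$, the $V$-valued polynomials $F$ of degree less than $s+r^3$ that satisfy $\Lambda_iF(z_i)=0$ for all $i$ form a space of dimension at most $r^3$.*

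*Proof.* Let $\mathbb K=\mathbb F(Z_1,\dots,Z_k)$. Inequality (2) also holds for every $\mathbb K$-subspace $W$ of $V\otimes\mathbb K$. Indeed, take a basis of $W$ with polynomial entries and evaluate it at a point of $\mathbb F^k$ where it stays independent. The resulting space $U$ has the same dimension as $W$, and $\dim\Lambda_iU\le\dim\Lambda_iW$.

Let $S_\tau$ be the $\mathbb F$-space of $V$-valued polynomials of degree less than $s+r^3$ that satisfy the first $\tau$ conditions. For a $\mathbb K$-subspace $W$, define
$$\Psi_\tau(W)=\dim_{\mathbb F}(S_\tau\cap W)-\sum_{i>\tau}\dim_{\mathbb K}\Lambda_iW .$$
Since $S_\tau\cap(W+W')\supseteq(S_\tau\cap W)+(S_\tau\cap W')$ and $\Lambda_i(W\cap W')\subseteq\Lambda_iW\cap\Lambda_iW'$, we have
$$\Psi_\tau(W+W')+\Psi_\tau(W\cap W')\ge\Psi_\tau(W)+\Psi_\tau(W'). \tag{3}$$
Put $\varphi(u)=ru(2r-u)$, which increases from $0$ to $r^3$ on $[0,r]$. We show by induction that, except with probability $O(1/\pi)$ at each step,
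$$\Psi_\tau(W)\le\varphi(\dim W)\qquad\text{for all } W. \tag{4}$$
The case $\tau=n$, $W=V\otimes\mathbb K$ is the claim.

For $\tau=0$, fix a basis of $V$. The projection onto some set of $\dim W$ coordinates is injective on $W$. Thus $\dim(S_0\cap W)\le D^+\dim W$, and (2) gives $\Psi_0(W)\le0$.

Now fix $z_1,\dots,z_{\tau-1}$ for which (4) holds at time $\tau-1$. We have
$$\Psi_\tau(W)=\Psi_{\tau-1}(W)+\dim\Lambda_\tau W-\operatorname{rank}\big(F\mapsto\Lambda_\tau F(z_\tau)\text{ on }S_{\tau-1}\cap W\big). \tag{5}$$
Call $W$ *critical* if $\Psi_{\tau-1}(W)>\varphi(\dim W)-r$. By (5), all other subspaces satisfy (4) at time $\tau$.

There is at most one critical subspace of each dimension $u$. If there were two, their sum and intersection would have dimensions $u+j$ and $u-j$ with $j\ge1$. Then (3) would give the contradiction
$$2\varphi(u)-2r<\varphi(u+j)+\varphi(u-j)=2\varphi(u)-2rj^2 .$$

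Suppose that $W$ is critical and is spanned over $\mathbb K$ by $S_{\tau-1}\cap W$. Let $b=\dim\Lambda_\tau W$. Choose $F_1,\dots,F_b\in S_{\tau-1}\cap W$ whose images under $\Lambda_\tau$ are independent over $\mathbb K$. These images have a nonzero $b\times b$ minor, which is a polynomial of degree at most $r(s+r^3)$. If the minor does not vanish at $z_\tau$, the rank in (5) is at least $b$, and $W$ satisfies (4). There are at most $r+1$ such minors to consider, all chosen before $z_\tau$ is revealed. So with probability $1-O(1/\pi)$, (4) holds for every $W$ that is spanned by $S_{\tau-1}\cap W$.

For a general $W$, let $W'\subseteq W$ be the span of $S_{\tau-1}\cap W$. Then $W'$ is of the kind just treated, and $S_\tau\cap W=S_\tau\cap W'$. Hence $\Psi_\tau(W)\le\Psi_\tau(W')\le\varphi(\dim W')\le\varphi(\dim W)$. ∎

**Claim 2.5 (Span).** *With probability $1-O(1/\pi)$, no choice of lists has $r$ linearly independent local solutions.*

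*Proof.* Number the elements of each list. Local solutions $f_1,\dots,f_r$ define a *pattern*: $c(i,j)$ is the number of $f_j(z_i)$ in $Y_i$, or $0$ if this value is not in $Y_i$. For each $j$, at least $D+g$ entries $c(i,j)$ are nonzero. There are at most $(q+1)^{rB}$ patterns with this property, so it suffices to exclude one fixed pattern.

Let $E_i\subseteq\mathbb F^r$ consist of the vectors $v$ with $v_j=v_{j'}$ whenever $c(i,j)=c(i,j')\ne0$. Since $rg/2>qB\ge qn$, (1) gives
$$\sum_i\operatorname{codim}E_i\ \ge\ r(D+g)-qn\ >\ rD^+ .$$
Choose a subspace $U_0\subseteq\mathbb F^r$ that minimizes
$$\Phi(U)=\sum_i\big(\dim(U+E_i)-\dim E_i\big)-D^+\dim U .$$
As $\Phi(0)=0<\Phi(\mathbb F^r)$, the subspace $U_0$ is proper. Let $V=\mathbb F^r/U_0$, and let $\Lambda_i:V\to\mathbb F^r/(U_0+E_i)$ be the quotient map. For $U\supseteq U_0$, the inequality $\Phi(U)\ge\Phi(U_0)$ is exactly (2) for $U/U_0$. So Claim 2.4 applies.

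Suppose that independent local solutions $f_1,\dots,f_r$ have this pattern. They remain independent over $\mathbb F$, so $F=(f_1,\dots,f_r)\bmod U_0$ is a nonzero $V$-valued polynomial. It satisfies $\Lambda_iF(z_i)=0$ for all $i$. So do the $r^3+1$ independent polynomials $Z_1^jF$, $0\le j\le r^3$, all of degree less than $s+r^3$. This contradicts the conclusion of Claim 2.4. ∎

To finish the theorem, note that for any $D$ indices the determinant of the matrix of monomial values is a nonzero polynomial of bounded degree in the coordinates. So the sequence is admissible with probability $1-O(1/\pi)$.

Assume this and the conclusion of Claim 2.5. For any lists, the local solutions span a space $H$ of dimension less than $r$, and we may suppose $H\ne0$. A nonzero element of $H$ vanishes at fewer than $D$ indices, and $g\ge\kappa n$. Thus every local solution is exposed with $\alpha=\kappa$, and Lemma 2.1 bounds their number by $\ell_0$. ∎

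For integer points and integer lists, local solutions modulo $\pi^j$ are defined in the same way, with coefficients and values in $\mathbb Z/\pi^j$.

**Corollary 2.6.** *Let $z_1,\dots,z_n\in\mathbb Z^k$ be admissible modulo $\pi$, and let $Y_i\subset\mathbb Z$ have size at most $q$.*

*(a) A nonzero polynomial over $\mathbb Z/\pi^s$ of degree less than $s$ vanishes at $z_i$ for fewer than $D$ indices. All local solutions modulo $\pi^s$ can be found by solving $O(1)$ linear systems of size $D$.*

*(b) If the sequence is generic modulo $\pi$, there are at most $\ell$ local solutions modulo $\pi^s$.*

*Proof.* The matrix of monomial values at any $D$ indices is invertible modulo $\pi$, hence modulo $\pi^s$. This gives (a), since we can try all choices of $D$ indices and of one value from each of their lists.

For (b), form a tree whose level $j$ consists of the local solutions modulo $\pi^j$, with reduction as the parent map and a single root on level $0$. For $F$ on level $j$, let
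$$A(F)=\{(i,y):y\in Y_i,\ F(z_i)\equiv y \pmod{\pi^j}\}.$$
Represent $F$ by an integer polynomial. A child has the form $F+\pi^jF'$, where $F'$ is a local solution over $\mathbb F_\pi$ for the lists $\{(y-F(z_i))/\pi^j:(i,y)\in A(F)\}$. So there are at most $\ell_0$ children.

Two distinct children agree modulo $\pi^{j+1}$ at fewer than $D$ indices, so each has at least $g$ pairs that the other lacks. Apply Lemma 2.2 with $\sigma=1$, $Q=qB$ and $\Gamma=g$. ∎

### From Jets to a Polynomial.

The next algorithm adapts the linear-algebraic decoder of Guruswami and Wang [12]. A multivariate version is given in [5], and degrees larger than the characteristic are treated in [16]. We need both features together, and give a direct proof. Write $\partial_j$ for the partial derivative in the $j$-th variable, and put $\nu=(ms)^k$.

> **Algorithm 1.** *Reconstruct a polynomial modulo $\pi$ from candidate jets.*
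>
> - **Input:** For each $a\in\mathbb F_\pi^k$, a set $\mathcal L_a$ of at most $\ell$ jets.
> - **Output:** All $f\in\mathbb F_\pi[X]$ of degree at most $d$ whose jet at $a$ lies in $\mathcal L_a$ for at least a $1-\gamma/4$ fraction of the points $a$.
> - **Step 1:** Let $h=\lfloor\gamma s\pi/(4k)\rfloor+1$. For each $j\le k$, find polynomials $P_{j,0},\dots,P_{j,m-1}$, not all zero and of degree less than $h$ in each variable, such that $\sum_iP_{j,i}(a+Z)\,\partial_j^iF(Z)$ has no term of degree less than $s-m$, for all $a$ and all $F\in\mathcal L_a$.
> - **Step 2:** Put $\mathcal D_j=\sum_iP_{j,i}\partial_j^i$. Compute the space $H$ of polynomials of degree at most $d$ with $\mathcal D_1f=\dots=\mathcal D_kf=0$.
> - **Step 3:** For each $\nu$-tuple of points whose jet maps have trivial common kernel on $H$, and each choice of jets from their lists, solve for $f\in H$. Among these polynomials and $0$, return those that meet the output condition.

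**Theorem 2.7.** *Algorithm 1 is correct and returns at most $L=(2\ell/\gamma)^\nu$ polynomials. For bounded $s$ it runs in time polynomial in $\pi^k$.*

*Proof.* We use the multiplicity Schwartz-Zippel lemma of Dvir, Kopparty, Saraf and Sudan [9]: the multiplicities of a nonzero $f\in\mathbb F_\pi[X_1,\dots,X_k]$ at the points of $\mathbb F_\pi^k$ sum to at most $\pi^{k-1}\deg f$. By (1), it implies that
$$\text{a nonzero } f \text{ of degree at most } d \text{ has a nonzero jet at } \gamma\pi^k \text{ points or more.} \tag{6}$$

For each $j$, Step 1 has at most $\ell(s\pi)^k$ homogeneous linear equations and $mh^k>\ell(s\pi)^k$ unknowns, so it succeeds.

Let $f$ meet the output condition. Then $\mathcal D_jf$ has multiplicity at least $s-m$ wherever the jet of $f$ is listed. Its multiplicities therefore sum to at least $(1-\gamma/4)^2s\pi^k$. Its degree is at most $d+k(h-1)\le(1-3\gamma/4)s\pi$. Hence $\mathcal D_jf=0$ for every $j$, and $f\in H$.

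To bound $\dim H$, write $\mathcal D_j=\sum_{\mu\in\mathbb Z^k}X^\mu\sum_{i<m}c_{\mu,i}X_j^i\partial_j^i$. Then
$$\mathcal D_jX^\beta=\sum_\mu I_\mu(\beta_j)X^{\beta+\mu},\qquad I_\mu(T)=\sum_{i<m}c_{\mu,i}\,T(T-1)\cdots(T-i+1).$$
Some $I_\mu$ is a nonzero polynomial. Take the lexicographically largest such $\mu$. If $X^\beta$ is the leading monomial of an element of $H$, comparing coefficients of $X^{\beta+\mu}$ gives $I_\mu(\beta_j)=0$ in $\mathbb F_\pi$. This leaves fewer than $m$ residues for $\beta_j$, and so fewer than $ms$ values, because $\beta_j\le d<s\pi$. Since this holds for every $j$, at most $\nu$ leading monomials occur in $H$. Thus $\dim H\le\nu$.

If $H=0$ we are done. Otherwise (6) shows that every $f$ meeting the output condition is exposed for the jet maps, with $\alpha=\gamma/2$. By Lemma 2.1, Step 3 finds it, and there are at most $L$ such polynomials. All linear systems have $O(\pi^k)$ equations and unknowns, and Step 3 tries $\pi^{k\nu}$ tuples. ∎

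## 3 Random Sample with Byzantine Data

We may assume $R\le1-\epsilon$, since otherwise there are no solutions. Put $J=\lfloor32/(\epsilon\eta)^2\rfloor+1$, and let $b_0$ be a large constant. For large $N$, the prime number theorem provides distinct primes $\pi_1,\dots,\pi_J$ with
$$b_0\le N/\pi_j^k\le2b_0 .$$
Take the $J$ smallest. For each of these primes $\pi$, define
$$b=N/\pi^k,\qquad s=\Big\lceil\big(k!\,(R+\epsilon/2)\,b\big)^{1/k}\Big\rceil,\qquad B=b/\eta .$$
Then $g=\epsilon b/8$, and $s$ and $B$ are bounded by constants.

We check (1). Since $d^k/k!\le K$,
$$\frac{d}{s\pi}\le\Big(\frac{R}{R+\epsilon/2}\Big)^{1/k}\le(1-\epsilon/2)^{1/k}\le1-\gamma .$$
Also $s\ge(\epsilon b_0/2)^{1/k}$. Both $D$ and $D^+$ differ from $(R+\epsilon/2)b$ by at most $Cb^{1-1/k}$, where $C$ depends only on $k$ and $r$. So for large $b_0$ the rest of (1) holds, and moreover
$$D+g\le(R+3\epsilon/4)\,b,\qquad k\,b_0^{-2/k}\le\frac1{4J},\qquad \frac{2\ln2}{b_0}\le\frac1{16J^2}. \tag{7}$$

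For $a\in\{0,\dots,\pi-1\}^k$, the *class* of $a$ is the set of indices $i$ with $x_i\equiv a\pmod\pi$. For these indices write $x_i=a+\pi z_i$. A class is admissible, or generic, if its sequence of points $z_i$ is so modulo $\pi$.

We say that $\pi$ *suits* a set $G$ of indices if at least a $1-\gamma/4$ fraction of the classes are generic and contain at least $D+g$ indices of $G$.

**Theorem 3.1.** *There is a constant $c>0$ such that, for large $N$, a perturbed sample has the following properties with probability at least $1-e^{-cN}$. For every set $G$ of at least $K+\epsilon N$ indices:*

*(a) one of the primes $\pi_1,\dots,\pi_J$ suits $G$;*

*(b) every real polynomial of degree at most $d$ that takes at most $q^2$ values on $\{x_i:i\in G\}$ is constant.*

*Proof.* Part (a) follows from the next two claims, since $3\eta=\gamma/4$. Part (b) is the third claim.

**Claim 3.2 (Generic classes).** *For each of the primes, with probability at least $1-e^{-N}$, at most a $2\eta$ fraction of the classes are not generic.*

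*Proof.* At most $N/B=\eta\pi^k$ classes have more than $B$ indices. Condition on all the residues $x_i\bmod\pi$. The coordinates of the $z_i$ remain independent. Each is uniform on an interval of at least $\lfloor M/\pi\rfloor\ge\pi$ integers, so it takes any residue with probability at most $2/\pi$.

By Theorem 2.3, the classes of size at most $B$ fail to be generic independently, each with probability at most $C'/\pi$ for a constant $C'$. More than $\eta\pi^k$ of them fail with probability at most $2^{\pi^k}(C'/\pi)^{\eta\pi^k}$. This is less than $e^{-N}$ for large $N$, because $\pi^k\ge N/(2b_0)$. ∎

**Claim 3.3 (Spreading).** *With probability at least $1-J^2e^{-N/(16J^2)}$, the following holds for every $G$ with $|G|\ge K+\epsilon N$. For some $j$, at most an $\eta$ fraction of the classes of $\pi_j$ contain fewer than $D+g$ indices of $G$.*

*Proof.* For a set $H_j\subseteq\mathbb F_{\pi_j}^k$ of density $\eta_j$, put
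$$\chi_j(i)=\mathbf 1[\,x_i\bmod\pi_j\in H_j\,]-\eta_j .$$
Let $j\ne j'$. The residue of $x_i$ modulo $\pi_j\pi_{j'}$ is within total variation distance $k\pi_j\pi_{j'}/M\le1/(4J)$ of uniform. For a uniform residue, the Chinese remainder theorem shows that $\chi_j(i)\chi_{j'}(i)$ has mean zero. So its actual mean is at most $1/(2J)$. By Hoeffding's inequality,
$$\sum_{i=1}^N\chi_j(i)\chi_{j'}(i)\le N/J \tag{8}$$
except with probability $e^{-N/(8J^2)}$. There are at most $J^22^{2N/b_0}$ choices of $j,j',H_j,H_{j'}$. By (7), inequality (8) holds for all of them with the stated probability.

Assume this, and suppose that the claim fails for $G$. Let $H_j$ be the set of classes of $\pi_j$ with too few indices of $G$, so that $\eta_j>\eta$ for all $j$. By (7),
$$\sum_{i\in G}\chi_j(i)\le\eta_j(R+3\epsilon/4)N-\eta_j|G|\le-\eta\epsilon N/4 .$$
Sum over $j$, and apply the Cauchy-Schwarz inequality and (8):
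$$\Big(\frac{J\eta\epsilon N}{4}\Big)^2\le N\sum_{i=1}^N\Big(\sum_j\chi_j(i)\Big)^2\le2JN^2 .$$
Thus $J\le32/(\epsilon\eta)^2$, contrary to the choice of $J$. ∎

**Claim 3.4 (Uniqueness).** *Property (b) holds with probability at least $1-e^{-N}$.*

*Proof.* Fix $G$ and a map $\theta:G\to\{1,\dots,q^2\}$. Reveal the points of $G$ one at a time. Consider the space of pairs $(w,v)$, with $\deg w\le d$ and $v\in\mathbb R^{q^2}$, such that $w(x_i)=v_{\theta(i)}$ at all revealed points. Initially its dimension is $K+q^2$.

As long as the space contains a pair with nonconstant $w$, select one before revealing the next point. That pair satisfies the new equation with probability at most $d/M\le(k!/N)^{1/k}$. If it does not, the dimension drops. For a nonconstant $w$ to survive to the end, the selected pair must satisfy the new equation in at least $\epsilon N-q^2$ steps.

A union bound over $G$, $\theta$ and the set of these steps gives a failure probability of at most
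$$(q^2+1)^N\,2^N\,(k!/N)^{(\epsilon N-q^2)/k},$$
which is less than $e^{-N}$ for large $N$. ∎

This completes the proof of Theorem 3.1. ∎

## 4 Reconstructing the Multivariate Polynomial

The link between the data and Section 2 is Taylor's formula. Let $w$ have $\pi$-integral coefficients, and write $w(a+Z)=\sum_\beta w_\beta Z^\beta$. Then
$$w(a+\pi Z)\equiv\sum_{|\beta|<s}\pi^{|\beta|}w_\beta Z^\beta\pmod{\pi^s}. \tag{9}$$
The right side has degree less than $s$, whatever the degree of $w$. It determines $w_\beta\bmod\pi$ for all $|\beta|<s$, and hence the jet of $w\bmod\pi$ at $a$. In particular it is nonzero whenever that jet is nonzero.

**Example 1.** Let $k=2$, $\pi=5$, $s=2$ and $w=X_1^5-X_1$. Every value of $w$ at an integer point is divisible by $5$, so values modulo $5$ cannot distinguish $w$ from zero. However, $w(a+5Z)\equiv w(a)-5Z_1\pmod{25}$. Three points of one class, with $z_i$ not collinear modulo $5$, determine this linear polynomial and reveal the jet $-Z_1$.

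Before running the algorithm we scale the data. By Theorem 3.1(b), only the zero polynomial vanishes at $K+\epsilon N$ of the points. So every solution is determined by $K$ of the equations $p(x_i)=y$, and has rational coefficients. Multiply all lists by a common denominator. By Cramer's rule and Hadamard's bound, we can compute integers $e$ and $T$, polynomially bounded in the input length, with the following properties. After the lists are further multiplied by $\pi^e$:

- every solution $p$ has $\pi$-integral coefficients;
- every number $p(x_i)-y$, with $y\in Y_i$, has numerator less than $2^T$ in absolute value.

The algorithm builds a tree. A node on level $j$ is a polynomial $f$ of degree at most $d$ with coefficients in $\{0,\dots,\pi^j-1\}$. It carries the set
$$A(f)=\{(i,y):y\in Y_i,\ f(x_i)\equiv y\pmod{\pi^j}\}.$$
A class *supports* the node if it is admissible and at least $D+g$ of its indices occur in $A(f)$.

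> **Algorithm 2.** *Reconstruct all polynomials that fit the data.*
>
> - **Input:** The degree $d$, the points $x_i$ and the lists $Y_i$.
> - **Output:** All solutions.
>
> For each $\pi\in\{\pi_1,\dots,\pi_J\}$, scale the lists as above and start from the root $f=0$. For $j=0,\dots,T-1$, apply Steps 1–3 to every node $f$ on level $j$. Then apply Step 4.
>
> - **Step 1:** Form the lists $Y_i'=\{(y-f(x_i))/\pi^j:(i,y)\in A(f)\}$. In each admissible class, compute the local solutions modulo $\pi^s$ for these lists.
> - **Step 2:** If the class of $a$ is not admissible, or has more than $\ell$ local solutions, set $\mathcal L_a=\emptyset$. Otherwise, for each local solution of the form $\sum_\beta\pi^{|\beta|}w_\beta Z^\beta$, put the jet $\sum_\beta(w_\beta\bmod\pi)Z^\beta$ in $\mathcal L_a$.
> - **Step 3:** Run Algorithm 1. For each returned $w$, written with coefficients in $\{0,\dots,\pi-1\}$, form the node $f+\pi^jw$ on level $j+1$. Keep it as a child of $f$ if at least a $1-\gamma/4$ fraction of the classes support it.
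> - **Step 4:** For each node $f$ on level $T$, solve the system $p(x_i)=y$, $(i,y)\in A(f)$, over $\mathbb Q$. If exactly one $p$ of degree at most $d$ satisfies it, and $p$ fits at least $K+\epsilon N$ lists, undo the scaling and output $p$.

The following is our main result.

**Theorem 4.1.** *Fix $k,q\ge1$ and $\epsilon\in(0,1)$. There are constants $N_0$, $L^*$ and $c>0$ such that, for every $N\ge N_0$ and every $d$, a perturbed sample has the following property with probability at least $1-e^{-cN}$.*

*For all lists $Y_i\subset\mathbb Q$ of size at most $q$, at most $L^*$ real polynomials of degree at most $d$ satisfy $p(x_i)\in Y_i$ for at least $\binom{d+k}{k}+\epsilon N$ indices. Algorithm 2 outputs exactly these polynomials, deterministically and in time polynomial in the bit length of the input.*

*Proof.* Assume the conclusions of Theorem 3.1. The theorem follows from three claims.

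**Claim 4.2 (Correctness).** *Algorithm 2 outputs exactly the solutions.*

*Proof.* Step 4 outputs only solutions. Conversely, let $p$ be a solution and $G=\{i:p(x_i)\in Y_i\}$. Take a prime $\pi$ that suits $G$, and scale $p$ along with the lists. Let $p_j$ be the reduction of $p$ modulo $\pi^j$. We show by induction that $p_j$ is a node on level $j$. This is clear for $j=0$.

Suppose that $p_j$ is a node. The polynomial $w=(p-p_j)/\pi^j$ has $\pi$-integral coefficients, and $w(x_i)\in Y_i'$ for all $i\in G$. Consider a generic class that contains at least $D+g$ indices of $G$. By (9), $w(a+\pi Z)$ is a local solution modulo $\pi^s$. By Corollary 2.6(b), the class has at most $\ell$ local solutions. So the jet of $w\bmod\pi$ belongs to $\mathcal L_a$.

Such classes form at least a $1-\gamma/4$ fraction of all classes, so Algorithm 1 returns $w\bmod\pi$. The same classes support $p_{j+1}$, which is therefore kept.

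Finally, $(i,y)\in A(p_T)$ if and only if $\pi^T$ divides the numerator of $p(x_i)-y$. By the choice of $T$, this means $p(x_i)=y$. By Theorem 3.1(b), $p$ is the only polynomial that satisfies the system in Step 4. ∎

**Claim 4.3 (Bounded width).** *Every level of the tree has at most $L^{s(1+16q/(\gamma\epsilon))}$ nodes.*

*Proof.* By Theorem 2.7, each node has at most $L$ children. The sets $A(f)$ shrink along each path, and the root has at most $qN$ pairs.

Let $u,u'$ lie on level $j+s$, with last common ancestor on level $j$. Then $u-u'=\pi^jw$, where $w$ is an integer polynomial of degree at most $d$ and $w\not\equiv0\pmod\pi$. By (6), the jet of $w\bmod\pi$ is nonzero in at least a $\gamma$ fraction of the classes. Since $u'$ was kept in Step 3, at least $\gamma\pi^k/2$ of these classes support $u'$.

In each such class, (9) and Corollary 2.6(a) show that $w(x_i)\equiv0\pmod{\pi^s}$ for fewer than $D$ indices. At all its other indices, $u(x_i)\not\equiv u'(x_i)\pmod{\pi^{j+s}}$. So the class contributes at least $g$ pairs to $A(u')\setminus A(u)$. In total,
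$$|A(u')\setminus A(u)|\ge\gamma\pi^kg/2=\gamma\epsilon N/16 .$$
Apply Lemma 2.2 with $\sigma=s$. ∎

This bound is a constant, independent of $T$. Each node on level $T$ yields at most one output, and there are $J$ trees, which gives the constant $L^*$.

**Claim 4.4 (Time complexity).** *Algorithm 2 runs in polynomial time.*

*Proof.* By Claim 4.3, each tree has $O(T)$ nodes. Since $d<K\le N$ and $e,T$ are polynomially bounded, all numbers have polynomial length. Admissibility of a class is tested by $O(1)$ determinants. At each node, Steps 1 and 2 solve $O(N)$ systems of constant size, and Step 3 takes polynomial time by Theorem 2.7. Step 4 is linear algebra over $\mathbb Q$. ∎

This completes the proof of Theorem 4.1. ∎

**Corollary 4.5 (Byzantine Elimination).** *Under the same assumptions, and with the same probability, the following holds. Let $E\subset\mathbb Q\cap[-\delta,\delta]$ be a known set of at most $q$ noise values, and let $p$ have degree at most $d$. Suppose that rational measurements satisfy $y_i\in p(x_i)+E$ for all but $t$ indices, where*
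$$N\ge K+2t+\epsilon N .$$
*Then we can compute in polynomial time a polynomial $\hat p$ such that $\hat p-p$ is a constant of absolute value at most $2\delta$. Without noise, $\hat p=p$.*

*Proof.* Run Algorithm 2 with $Y_i=y_i-E$. The polynomial $p$ is among the outputs. Let $\hat p$ be an output that fits the most lists, so that it fits at least $N-t$. Then $\hat p-p$ takes values in $E-E$ at $N-2t\ge K+\epsilon N$ indices or more. By Theorem 3.1(b), it is a constant belonging to $E-E$. ∎

*Remarks:*

- Both thresholds are optimal up to $\epsilon N$. Some nonzero polynomial $w$ vanishes at any $K-1$ given points, so $K-1$ honest values leave infinitely many candidates. If $N<K+2t$, the same $w$ is nonzero at no more than $2t$ sample points. Then a single data set is within $t$ errors of both $0$ and an arbitrarily large multiple of $w$.
- For any fixed honest fraction $\rho>0$, however small, Theorem 4.1 gives a list of constant size containing the true polynomial once $N\ge(1+\epsilon)K/\rho$ and $N$ is large. To see this, apply it with $\rho\epsilon/2$ in place of $\epsilon$.
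- The exponent of the running time depends on $k,q,\epsilon$ only through the enumeration of tuples in Algorithm 1. By Lemma 2.1, a random tuple finds a given polynomial with constant probability. Trying $O(n)$ random tuples, where $n$ is the input length, gives a randomized algorithm with error probability $2^{-n}$ and running time $C(k,q,\epsilon)\,n^{C_0}$, where $C_0$ is absolute.

## 5 Conclusions

In any fixed dimension, a polynomial can be reconstructed efficiently from scattered data as soon as the honest measurements outnumber its coefficients by $\epsilon N$. Neither discrete noise nor a Byzantine majority moves this threshold. The positions need no geometric structure, because the randomness of their last few bits supplies the structure that the decoder uses.

The method has limitations. Its constants are very large, so it settles a question of complexity and is not a practical procedure. It uses divisibility of the measured values, so it needs exact rational data and does not handle continuous noise. For the same reason it does not apply to random points over a finite field. Whether the same threshold can be reached in polynomial time in those two settings remains open.

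## References

1. N. Alon, J. Edmonds and M. Luby. Linear time erasure codes with nearly optimal recovery. FOCS 1995.
2. S. Arora and S. Khot. Fitting algebraic curves to noisy data. *J. Comput. Syst. Sci.* 67, 2003.
3. V. Arora, A. Bhattacharyya, M. Boban, V. Guruswami and E. Kelman. Outlier robust multivariate polynomial regression. ESA 2024. arXiv:2403.09465.
4. J. T. Schwartz. Fast probabilistic algorithms for verification of polynomial identities. *J. ACM* 27, 1980.
5. S. Bhandari, P. Harsha, M. Kumar and M. Sudan. Decoding multivariate multiplicity codes on product sets. STOC 2021.
6. J. Brakensiek, Y. Chen, A. Putterman, Z. Zhang and K. Z. Zheng. Algorithmic list decoding of Reed-Solomon codes up to capacity. arXiv:2609.08005, 2026.
7. J. Brakensiek, M. Dhar and S. Gopi. Generalized GM-MDS: polynomial codes are higher order MDS. STOC 2024.
8. H. Daltrophe, S. Dolev and Z. Lotker. Data interpolation: an efficient sampling alternative for big data aggregation. arXiv:1210.3171, 2012.
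9. Z. Dvir, S. Kopparty, S. Saraf and M. Sudan. Extensions to the method of multiplicities, with applications to Kakeya sets and mergers. *SIAM J. Comput.* 42, 2013.
10. V. Guruswami, L. Jin and C. Xing. Efficiently list-decodable punctured Reed-Muller codes. arXiv:1508.00603, 2015.
11. V. Guruswami and M. Sudan. Improved decoding of Reed-Solomon and algebraic-geometry codes. *IEEE Trans. Inf. Theory* 45, 1999.
12. V. Guruswami and C. Wang. Linear-algebraic list decoding for variants of Reed-Solomon codes. *IEEE Trans. Inf. Theory* 59, 2013.
13. V. Guruswami and D. Zuckerman. Robust Fourier and polynomial curve fitting. FOCS 2016.
14. F. G. Jeronimo. Algorithmic list decoding at capacity and optimal proximity gaps for Reed-Solomon codes. arXiv:2609.05870, 2026.
15. D. Kane, S. Karmalkar and E. Price. Robust polynomial regression up to the information theoretic limit. FOCS 2017. arXiv:1708.03257.
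16. S. Kopparty, N. Ron-Zewi, S. Saraf and M. Wootters. Improved decoding of folded Reed-Solomon and multiplicity codes. FOCS 2018. arXiv:1805.01498.
17. M. Levi, J. Mosheiff and N. Shagrithaya. Random Reed-Solomon codes and random linear codes are locally equivalent. FOCS 2025.
18. M. Sudan. Decoding of Reed Solomon codes beyond the error-correction bound. *J. Complexity* 13, 1997.
19. L. R. Welch and E. R. Berlekamp. Error correction for algebraic block codes. US Patent 4,633,470, 1986.
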